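\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}

\title{A Short Proof of Semantic Security\\ for Quantum Wiretap Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Boche, Cai, Deppe, Ferrara and Wiese. On a classical-quantum wiretap channel $(W,V)$ with finite input alphabet and finite-dimensional outputs, transmission codes combined with biregular irreducible functions (BRI functions) achieve the rate $\chi(P;W)-\chi(P;V)$ with semantic security, for every input distribution $P$, with or without common randomness. The only coding theorem we quote is the ordinary one for the intended receiver. Secrecy follows from one explicit bound on the Holevo information, valid for every BRI function. Its proof uses monotonicity and concavity of the operator logarithm together with scalar inequalities, and needs no typical subspaces, smoothing, pinching or continuity bound for the entropy. The bound does not involve the dimension, and the theorem extends to separable output spaces.
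\end{abstract}

\section{Introduction}

We study communication over a wiretap channel~\cite{Wyn} with quantum outputs. Each input of the sender produces one state for the intended receiver, through a channel $W$, and one for an eavesdropper, through a channel $V$. Strong security asks that the eavesdropper's information about a uniform message vanish, and the corresponding capacity was found in~\cite{De,CWY}. Semantic security~\cite{BTV} asks the same for all message distributions at once.

One can pass from the first criterion to the second by discarding messages~\cite{Ha15}, but this does not say which messages to keep. Boche, Cai, Deppe, Ferrara and Wiese~\cite{BCDFW} avoid the problem with the modular codes of~\cite{WB}. Given a message $m$ and a public seed $s$, the sender picks a random solution $c$ of $f_s(c)=m$, where $f$ is a biregular irreducible function (BRI function), and sends $c$ with an ordinary transmission code. Their main result~\cite[Theorem~5.12]{BCDFW} is that such codes achieve the rate $\chi(P;W)-\chi(P;V)$ with semantic security, also when the seed has to be sent through the channel. The input alphabet there is finite and the outputs are finite-dimensional.

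The proof in~\cite{BCDFW} compresses the eavesdropper's states with typical and conditionally typical projectors. It then transfers the leakage to the resulting subnormalized channel, passes to the R\'enyi divergence of order two, and estimates a rank and an operator norm.\footnote{The transfer uses that the compressed state lies below the original one in the operator order~\cite[Lemma~A.1]{BCDFW}. For a pure state $\rho$ and a projector $\Pi$, however, $\Pi\rho\Pi\le\rho$ holds only if $\Pi$ commutes with $\rho$, so that step needs a further argument. It has no counterpart here.} The BRI functions come from decompositions into Ramanujan graphs.

In Section~\ref{sec:bri} we replace this analysis by a direct one. Let $\omega_s$ be the eavesdropper's state for a fixed message and the seed $s$, and let $\bar\rho$ be its average over $s$. The observable
\[
 L_s=\log\frac{\omega_s+\bar\rho}{2}-\log\bar\rho
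\]
has norm of the order of the blocklength, its average is negative semidefinite, and $D(\omega_s\|\bar\rho)\le2\tr\omega_sL_s$. We apply the spectral gap of the BRI function to these observables rather than to the states. Their bounds are operator inequalities, so they can be evaluated in any state, in particular in a product state unrelated to the code. The Cauchy--Schwarz and H\"older inequalities then give Lemma~\ref{lem:leak}, which contains the whole secrecy analysis. An affine map over a finite field suffices as the BRI function, and the Ramanujan functions with their shorter seed are covered too.

Several other approaches are known. The short argument for combinatorial designs in~\cite{BCW} stays at R\'enyi order two, which does not give the rate above in general. Hayashi~\cite{Ha15} bounds the relative entropy by operator concavity of the logarithm and pinching. Cheng, Gao, Hirche, Huang and Liu~\cite{CGHHL} replace the pinching by a trace inequality derived from an operator layer cake theorem and an operator change of variables; see also~\cite{Gour}. These covering and hashing bounds assume pairwise independence or two-universality, rather than a spectral gap. They also refer to the average state of the ensemble, which for a fixed code need not be a product state. Hayashi and Salek~\cite{HS} combine constant-composition codes with a sandwiched R\'enyi hashing bound from~\cite{WLH}, of the kind proved by norm interpolation in~\cite{Dup}. This controls the trace distance for a uniform message. From there, semantic security in Holevo information still takes expurgation and a continuity bound. Our step from the one-shot bound to the rate is the same as theirs.

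The work closest in method is that of Wilde~\cite{Wi26}. For independently chosen codewords, he bounds the trace distance by averaging the optimal measurement to a centered observable with small second moment. Matrix-valued tests also underlie the correspondence between samplers and extractors in~\cite{ChWu}, and a spectral condition is known to make extractors secure against quantum side information~\cite{BFSS}. What we add is the use of $L_s$, which lets a second-moment argument control the Holevo information directly, for every message distribution and every BRI function. The scalar version of $L_s$ is a familiar device in the theory of maximum likelihood~\cite{vdG}.

The remaining steps are standard and are included for completeness. Section~\ref{sec:sec} recalls the codes and the reuse of the seed, and Section~\ref{sec:cap} deduces the capacity formulas of~\cite{BCDFW} from the main theorem. Appendix~\ref{app}, which the main proof does not use, treats separable output spaces. For random codebooks, semantic security against an infinite-dimensional eavesdropper was shown in~\cite{FBNS}.

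\section{Basic Notations and Definitions}
\label{sec:not}

Alphabets are finite, and Hilbert spaces are finite-dimensional outside Appendix~\ref{app}. We write $\log$ for the logarithm to base~$2$, $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert--Schmidt norm. On positive definite operators the logarithm is monotone and concave~\cite[Chapter~V]{Bh}:
\[
 A\le B\ \Longrightarrow\ \log A\le\log B,
 \qquad\qquad \E\log A\le\log\E A .
\]
For states with $\supp\rho\subseteq\supp\sigma$ and for $0<t\le1$, the relative entropy and the R\'enyi relative entropy are
\[
 D(\rho\|\sigma)\coloneqq\tr\rho(\log\rho-\log\sigma),\qquad
 D_{1+t}(\rho\|\sigma)\coloneqq\frac1t\log\tr\rho^{1+t}\sigma^{-t},
\]
where functions of an operator are taken on its support. The second quantity is additive on tensor products. It is a difference quotient at $t=0$, and tends to $D(\rho\|\sigma)$ as $t\searrow0$.

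A \textbf{classical-quantum channel} $V$ assigns a state $V(x)$ to each $x\in\cX$. For a distribution $P$ on $\cX$ we put $PV\coloneqq\sum_xP(x)V(x)$. The Holevo information is
\[
 \chi(P;V)\coloneqq\sum_xP(x)D(V(x)\|PV)=H(PV)-\sum_xP(x)H(V(x)),
\]
with $H$ the von Neumann entropy. A random variable may stand in place of its distribution. If the support of a state $\tau$ contains those of all $V(x)$, then
\begin{equation}\label{eq:radius}
 \chi(P;V)\le\sum_xP(x)D(V(x)\|\tau),
\end{equation}
since the difference is $D(PV\|\tau)\ge0$. In Sections~\ref{sec:sec} and~\ref{sec:cap} we also use data processing, subadditivity of entropy and Fano's inequality~\cite{Wil}.

As in~\cite{BCDFW}, we take the transmission codes from the Holevo--Schumacher--Westmoreland theorem~\cite{Ho,SW} with exponentially small error~\cite{Ha07}. It involves no eavesdropper.

\begin{fact}\label{fact:hsw}
Let $W$ be a classical-quantum channel and $0<R<\chi(P;W)$. There is $\gamma_0>0$ such that the following holds for large $n$. If at most $2^{nR}$ codewords are drawn independently from $P^n$, then the expected average error of their best decoder for $W^{\otimes n}$ is at most $2^{-\gamma_0n}$.
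\end{fact}

\section{Strong and Semantic Security}
\label{sec:sec}

The definitions in this section are those of~\cite{BCDFW}. A \textbf{classical-quantum wiretap channel} is a pair $(W,V)$ of classical-quantum channels on the same alphabet $\cX$.

\subsection{Codes}

\begin{definition}[Code, error, leakage]
A \textbf{code} of length $n$ with message set $\cM$ consists of distributions $E_m$ on $\cX^n$ and decoding operators $G_m\ge0$ with $\sum_mG_m\le\id$. Write $EV^{\otimes n}$ for the channel $m\mapsto E_mV^{\otimes n}$. The \textbf{error} of the code and its \textbf{leakage} for a random message $M$ are
\[
 \max_{m\in\cM}\bigl(1-\tr[(E_mW^{\otimes n})G_m]\bigr)
 \qquad\text{and}\qquad \chi(M;EV^{\otimes n}).
\]
A \textbf{common-randomness code} is a family of codes $\{E^s_m,G^s_m\}$ indexed by a finite set $\cS$. The seed $S$ is uniform on $\cS$, independent of $M$, and known to all three parties. The error is averaged over $S$, and the leakage is
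\[
 \chi(M;S,E^SV^{\otimes n})=\E_S\,\chi(M;E^SV^{\otimes n}).
\]
\end{definition}

For a quantum wiretap channel, $W$ and $V$ are the two marginals of a quantum channel with two outputs. The only change is that $E_m$ is then a state on $n$ copies of the input system.

\subsection{Capacities}

\begin{definition}[Semantic and strong secrecy]
A rate $R$ is \textbf{achievable with semantic secrecy} if, for each $\epsilon>0$ and all large $n$, some code of length $n$ has $\log|\cM|\ge n(R-\epsilon)$, error below $\epsilon$, and leakage below $\epsilon$ for every $M$. For \textbf{strong secrecy} only the uniform $M$ is considered. The suprema of the achievable rates are $C_{\rm sem}$ and $C_{\rm strong}$. With common-randomness codes they are $C^{\rm cr}_{\rm sem}$ and $C^{\rm cr}_{\rm strong}$.
\end{definition}

\subsection{Derandomization}

Common randomness is removed by transmitting one seed and using it many times~\cite{BTV,WB}. We follow the argument of~\cite[Lemma~3.9]{BCDFW}.

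\begin{definition}[Derandomized code]
Take a common-randomness code of length $n$, a code $\{E'_s,G'_s\}$ of length $n'$ with message set $\cS$, and $N\in\mathbb N$. Their \textbf{derandomized code} has length $n'+nN$ and message set $\cM^N$. The encoder and decoder for $(m_1,\dots,m_N)$ are
\[
 \E_S\bigl[E'_S\times E^S_{m_1}\times\dots\times E^S_{m_N}\bigr],
 \qquad
 \sum_sG'_s\otimes G^s_{m_1}\otimes\dots\otimes G^s_{m_N}.
\]
\end{definition}

\begin{lemma}\label{lem:derand}
Suppose that the common-randomness code has error at most $\epsilon$ for each seed and leakage at most $\eta$ for each $M$, and that the code for the seed has error at most $\epsilon'$. Then the derandomized code has error at most $\epsilon'+N\epsilon$, and leakage at most $N\eta$ for each message distribution.
\end{lemma}

\begin{proof}
We may assume $\epsilon,\epsilon'\le1$. The term of the decoder that belongs to the true seed already succeeds with probability at least $(1-\epsilon')(1-\epsilon)^N\ge1-\epsilon'-N\epsilon$.

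Revealing $S$ to the eavesdropper does not decrease the leakage. Given $S=s$, the first block is independent of the messages. Given also the messages, the blocks are in a product state, so their entropies add. By subadditivity for the average state, the Holevo information given $S=s$ is at most $\sum_i\chi(M_i;E^sV^{\otimes n})$, however the $M_i$ are correlated. Now average over $s$.
\end{proof}

\section{Semantic Secrecy Capacity}
\label{sec:cap}

Define
\[
 C_{\rm w}\coloneqq\sup_{n,P,E}\ \frac1n\bigl(\chi(P;EW^{\otimes n})-\chi(P;EV^{\otimes n})\bigr),
\]
where $E$ runs over the encoders of length $n$ on finite sets and $P$ over the distributions on these sets. The capacity formulas~\cite[Theorem~4.1 and Corollary~4.2]{BCDFW} follow from Theorem~\ref{thm:main} below, whose proof is independent of this section.

\begin{theorem}\label{thm:cap}
For a classical-quantum or quantum wiretap channel,
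\[
 C_{\rm sem}=C^{\rm cr}_{\rm sem}=C_{\rm strong}=C^{\rm cr}_{\rm strong}=C_{\rm w}.
\]
\end{theorem}

\begin{proof}
Of the four capacities, $C_{\rm sem}$ is the smallest and $C^{\rm cr}_{\rm strong}$ the largest. For fixed $n$ and $E$, apply Theorem~\ref{thm:main} to the classical-quantum wiretap channel $(EW^{\otimes n},EV^{\otimes n})$. Absorb $E$ into the encoder, and pad with fixed inputs when the length is not a multiple of $n$. This gives $C_{\rm sem}\ge C_{\rm w}$.

The converse is the usual one~\cite{De,CWY}. If $M$ is uniform and $e_s$ is the error for the seed $s$, then Fano's inequality and data processing give
\[
 (1-e_s)\log|\cM|-1\le\chi(M;E^sW^{\otimes n})\le nC_{\rm w}+\chi(M;E^sV^{\otimes n}).
\]
Averaging over $s$ and dividing by $n$ shows that $C^{\rm cr}_{\rm strong}\le C_{\rm w}$.
\end{proof}

\section{Semantic Security with BRI Functions}
\label{sec:bri}

We first bound the leakage of a BRI function through one use of an arbitrary channel. Afterwards that channel will be a transmission encoder followed by~$V^{\otimes n}$.

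\subsection{BRI functions}

\begin{definition}[BRI functions~\cite{WB}]
Let $f:\cS\times\cC\to\mathcal N$ be a map of finite sets, and let $\cM\subseteq\mathcal N$. We call $f$ \textbf{biregular} on $\cM$ if, for each $m\in\cM$, the equation $f_s(c)=m$ has the same number $d_{\cS}>0$ of solutions $c$ for all $s$, and the same number $d_{\cC}>0$ of solutions $s$ for all $c$. Both numbers may depend on $m$. The matrix
\[
 P_{f,m}(c,c')\coloneqq\frac{|\{s:f_s(c)=f_s(c')=m\}|}{d_{\cS}d_{\cC}}
\]
is then symmetric and stochastic. Let $\lambda_2(f,m)$ be its second largest singular value, that is, its norm on the functions of mean zero. We call $f$ a \textbf{BRI function} if $\lambda\coloneqq\max_{m\in\cM}\lambda_2(f,m)<1$.
\end{definition}

We use the definition in the following form. Fix $m$, and let $(S,C)$ be a uniformly random solution of $f_s(c)=m$. By biregularity, $S$ and $C$ are both uniform. The map $T:y\mapsto\E[y(S)\mid C]$ between the two $L^2$ spaces has adjoint $z\mapsto\E[z(C)\mid S]$, and $TT^*=P_{f,m}$. Both maps preserve means, so on the functions of mean zero $\|T\|^2=\|TT^*\|\le\lambda$. Applied entry by entry to matrices $Y_s$, this says that
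\begin{equation}\label{eq:gap}
 \E Y_S=0\quad\Longrightarrow\quad
 \E\bigl\|\E[Y_S\mid C]\bigr\|_2^2\le\lambda\,\E\|Y_S\|_2^2 .
\end{equation}

An example is the usual affine hash family; compare~\cite{CW,HM,BCW}.

\begin{lemma}\label{lem:affine}
For integers $1\le k<\ell$ there is a BRI function $f:\cS\times\cC\to\cM$ with $|\cC|=2^\ell$, $|\cM|=2^k$, $|\cS|\le|\cC|^2$ and $\lambda\le2^{k-\ell}$.
\end{lemma}

\begin{proof}
Let $\cC=\F_{2^\ell}$ and $\cM=\F_2^k$, and let $\pi:\cC\to\cM$ be $\F_2$-linear and onto. For $a\in\cC\setminus\{0\}$ and $u\in\cM$ put $f_{(a,u)}(c)=\pi(ac)+u$. Then $d_{\cS}=d\coloneqq2^{\ell-k}$ and $d_{\cC}=2^\ell-1$. Two distinct points $c,c'$ are both mapped to $m$ by exactly $d-1$ seeds, since $a(c-c')$ must be a nonzero element of $\ker\pi$ and $u$ is then determined. So $P_{f,m}$ has diagonal entries $1/d$, and all its other entries equal one number $\beta\in[0,1/d]$. On the functions of mean zero it acts as $1/d-\beta$.
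\end{proof}

The next inequality changes the state in which an observable is evaluated. It is a variant of the strong converse bound for hypothesis testing~\cite{ON,CG}, and we prove it with the expansion in two eigenbases used in~\cite{NS}.

\begin{lemma}\label{lem:holder}
Let $\rho,\sigma$ be states with $\supp\rho\subseteq\supp\sigma$, let $Z$ be Hermitian with $\|Z\|\le1$, and let $0<t\le1$. Then
\[
 |\tr\rho Z|\le\bigl(2^{D_{1+t}(\rho\|\sigma)}\tr\sigma Z^2\bigr)^{t/2}.
\]
\end{lemma}

\begin{proof}
Take spectral decompositions $\rho=\sum_ip_i|u_i\rangle\langle u_i|$ and $\sigma=\sum_jq_j|v_j\rangle\langle v_j|$ with $p_i,q_j>0$, and put $z_{ji}=\langle v_j|Z|u_i\rangle$. Each $u_i$ lies in the span of the $v_j$, so $\tr\rho Z=\sum_{i,j}p_i\langle u_i|v_j\rangle z_{ji}$. By the Cauchy--Schwarz inequality,
\[
 |\tr\rho Z|^2\le
 \Bigl(\sum_{i,j}p_i^{1+t}q_j^{-t}|\langle u_i|v_j\rangle|^2\Bigr)
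 \Bigl(\sum_{i,j}p_i^{1-t}q_j^{t}|z_{ji}|^2\Bigr).
\]
The first factor is $\tr\rho^{1+t}\sigma^{-t}$. By H\"older's inequality the second is at most
\[
 \Bigl(\sum_{i,j}p_i|z_{ji}|^2\Bigr)^{1-t}\Bigl(\sum_{i,j}q_j|z_{ji}|^2\Bigr)^{t}
 \le(\tr\rho Z^2)^{1-t}(\tr\sigma Z^2)^t\le(\tr\sigma Z^2)^t.\qedhere
\]
\end{proof}

We come to the main estimate. For a classical-quantum channel $U$ on $\cC$, let $U\circ f_s^{-1}(m)$ be the uniform mixture of the states $U(c)$ with $f_s(c)=m$.

\begin{lemma}\label{lem:leak}
Let $f$ be a BRI function and $b\coloneqq\max_{m\in\cM}\log(1+|\cC|/d_{\cS})$. Let $U:c\mapsto\rho_c$ be a classical-quantum channel on $\cC$, let $\sigma$ be a state whose support contains those of all $\rho_c$, and let $0<t\le1$. If $D_{1+t}(\rho_c\|\sigma)\le\Delta$ for all $c$, then every random message $M$ on $\cM$ independent of the uniform seed satisfies
\[
 \chi(M;S,U\circ f_S^{-1})\le2b\,\bigl(\lambda\,2^{\Delta}\bigr)^{t/2}.
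\]
\end{lemma}

\begin{proof}
Fix $m$, let $(S,C)$ be as in~\eqref{eq:gap}, and put
\[
 \omega_s\coloneqq U\circ f_s^{-1}(m)=\E[\rho_C\mid S=s],\qquad
 \bar\rho\coloneqq\E\omega_S=\frac1{|\cC|}\sum_c\rho_c .
\]
The state $\bar\rho$ does not depend on $m$. By~\eqref{eq:radius} with $\tau=\bar\rho$, applied for each seed, it is enough to prove the bound for $\E D(\omega_S\|\bar\rho)$. Define
\[
 L_s\coloneqq\log\frac{\omega_s+\bar\rho}{2}-\log\bar\rho
\]
on $\supp\bar\rho$, and $L_s\coloneqq0$ on its orthogonal complement. Then
\begin{equation}\label{eq:three}
 -\id\le L_s\le(b-1)\,\id,\qquad
 \E L_S\le0,\qquad
 D(\omega_s\|\bar\rho)\le2\tr\omega_sL_s .
\end{equation}
The first statement is monotonicity of the logarithm, because $0\le\omega_s\le(|\cC|/d_{\cS})\bar\rho$ and $b\ge1$. The second is concavity, because $(\omega_S+\bar\rho)/2$ has mean $\bar\rho$. The third is concavity again: on $\supp\bar\rho$ it gives $2L_s\ge\log\omega_s-\log\bar\rho$, and we take the trace against $\omega_s$. (If $\omega_s$ is singular there, replace it by $\omega_s+\eta\,\id$ inside the logarithms, and let $\eta\searrow0$ after taking the trace.)

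Now put $Z_c\coloneqq\E[L_S\mid C=c]-\E L_S$. The first statement in~\eqref{eq:three} gives $\|L_s-\E L_S\|\le b$. Hence $\|Z_c\|\le b$, and~\eqref{eq:gap} with $Y_s=(L_s-\E L_S)\sigma^{1/2}$ gives
\begin{equation}\label{eq:second}
 \E\tr\sigma Z_C^2\le\lambda b^2 .
\end{equation}
The other two statements in~\eqref{eq:three} give
\[
 \E D(\omega_S\|\bar\rho)\le2\,\E\tr\omega_SL_S=2\,\E\tr\rho_CL_S\le2\,\E\tr\rho_CZ_C .
\]
Finally, by Lemma~\ref{lem:holder} for $Z_c/b$, concavity of $x\mapsto x^{t/2}$, and~\eqref{eq:second},
\[
 \E\tr\rho_CZ_C\le b\,\E\Bigl[\bigl(2^\Delta b^{-2}\tr\sigma Z_C^2\bigr)^{t/2}\Bigr]
 \le b\,\bigl(\lambda\,2^\Delta\bigr)^{t/2}.\qedhere
\]
\end{proof}

\subsection{BRI modular codes}

\begin{definition}
Take a transmission code for $W$ with codewords $x_c^n$ and decoding operators $G_c$, $c\in\cC$, and a BRI function $f:\cS\times\cC\to\cM$. Their \textbf{BRI modular code} is the common-randomness code in which $E^s_m$ sends $x^n_c$ for a uniformly random $c\in f_s^{-1}(m)$, and $G^s_m=\sum_{c\in f_s^{-1}(m)}G_c$.
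\end{definition}

\begin{theorem}[{\cite[Theorem~5.12]{BCDFW}}]\label{thm:main}
Let $(W,V)$ be a classical-quantum wiretap channel with finite alphabet $\cX$ and finite-dimensional outputs, and let $P$ be any distribution on $\cX$.
\begin{enumerate}
\item The rate $\chi(P;W)-\chi(P;V)$ is achieved with semantic secrecy by BRI modular codes whose transmission codes achieve the rate $\chi(P;W)$. At each smaller rate, error and leakage can be made exponentially small in the blocklength.
\item The derandomized codes built from them achieve $\chi(P;W)-\chi(P;V)$ with semantic secrecy and without common randomness.
\end{enumerate}
\end{theorem}

\begin{proof}
Delete the letters with $P(x)=0$. We may assume that $R\coloneqq\chi(P;W)-\chi(P;V)$ is positive, since otherwise one message and a constant $f$ suffice. Fix $0<\delta<R/3$. Choose $t\in(0,1]$ so small that $g(x)\coloneqq D_{1+t}(V(x)\|PV)$ satisfies
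\begin{equation}\label{eq:mean}
 \sum_xP(x)g(x)<\chi(P;V)+\delta .
\end{equation}
Call a word $x^n$ \emph{admissible} if $\sum_ig(x_i)\le\Delta\coloneqq n(\chi(P;V)+\delta)$. By additivity, an admissible word satisfies
\begin{equation}\label{eq:adm}
 D_{1+t}\bigl(V^{\otimes n}(x^n)\,\big\|\,(PV)^{\otimes n}\bigr)\le\Delta .
\end{equation}

Let $n$ be large and $\ell\coloneqq\lfloor n(\chi(P;W)-\delta)\rfloor$. Draw $2^{\ell+1}$ codewords independently from $P^n$. Let the cost of a codeword be its decoding error, plus $1$ if it is not admissible. The expected average cost is exponentially small, by Fact~\ref{fact:hsw} and by Hoeffding's inequality with~\eqref{eq:mean}. Fix a codebook whose average cost is at most this expectation, and keep its cheaper half. We obtain $2^\ell$ admissible codewords with maximal error at most $2^{-\gamma n}$, where $\gamma>0$ does not depend on $n$.

Put
\[
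 k\coloneqq\ell-\lceil\Delta+n\delta\rceil\ge n(R-3\delta)-2 .
\]
Take any BRI function $f:\cS\times\cC\to\cM$ with
\begin{equation}\label{eq:f}
 |\cC|=2^\ell,\qquad|\cM|=2^k,\qquad|\cS|\le|\cC|^2,\qquad\lambda\le4\cdot2^{k-\ell},
\end{equation}
for instance that of Lemma~\ref{lem:affine}. The BRI modular code has error at most $2^{-\gamma n}$ for every seed, because $G^s_m\ge G_c$ whenever $f_s(c)=m$. By~\eqref{eq:adm}, Lemma~\ref{lem:leak} applies with $\rho_c=V^{\otimes n}(x^n_c)$ and $\sigma=(PV)^{\otimes n}$. Here $b\le\ell+1$ and $\lambda2^\Delta\le4\cdot2^{-n\delta}$, so for every $M$
\begin{equation}\label{eq:leak}
 \chi(M;S,E^SV^{\otimes n})\le4(\ell+1)\,2^{-nt\delta/2}.
\end{equation}
As $\ell=O(n)$ and $\delta$ is arbitrarily small, this proves the first claim.

For the second claim let the total length $\bar n$ be large, and put $n=\lfloor\sqrt{\bar n}\rfloor$, $N=n-2$ and $n'=\bar n-nN\ge2n$. Since $|\cS|\le|\cC|^2$, the seed can be sent as two codewords of the same transmission code, padded to length $n'$, with error at most $2\cdot2^{-\gamma n}$. By Lemma~\ref{lem:derand}, the derandomized code has error at most $n2^{-\gamma n}$ and leakage at most
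\begin{equation}\label{eq:leak2}
 4n(\ell+1)\,2^{-nt\delta/2}
\end{equation}
for every message distribution. Both tend to zero. Since $nN/\bar n\to1$, the rate $Nk/\bar n$ has lower limit at least $R-3\delta$.
\end{proof}

\begin{remark}
The proof also covers the codes chosen in~\cite{BCDFW}. By~\eqref{eq:mean}, every word over the support of $P$ whose type is close enough to $P$ is admissible. For $d\ge3$ and $k\in\mathbb N$, the Ramanujan functions of~\cite{WB} have $|\cS|=|\cC|=2^kd$, $|\cM|=2^k$ and $\lambda\le4/d$. With $d=2^{\ell-k}$ they satisfy~\eqref{eq:f}. Their seed has $\ell$ bits, while the seed in Lemma~\ref{lem:affine} has up to $\ell+k$ bits.
\end{remark}

\section{Further Perspectives}

Lemma~\ref{lem:leak} is a different finite-blocklength estimate from~\cite[Corollary~5.10]{BCDFW}, and we do not claim that its exponent is optimal. For pairwise independent codewords, the bounds of~\cite{Ha15,CGHHL} have $t$ where ours has $t/2$. It would be interesting to know whether an equally short argument gives that exponent for all BRI functions and all reference states. We have also not treated input constraints, such as the energy constraint of a Gaussian channel.

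\appendix
\section{Infinite-Dimensional Outputs}
\label{app}

It is noted in~\cite{BCDFW} that strong and semantic secrecy capacities also agree in infinite dimensions. We recover this for separable spaces, and extend the modular codes to them. The only additional ingredient is a choice of $t$ that does not depend on the dimension.

\begin{lemma}\label{lem:uniform}
If finite-dimensional states satisfy $\rho\le\kappa\sigma$, then $D_{1+t}(\rho\|\sigma)\le D(\rho\|\sigma)+3\kappa t$ for $0<t\le1$.
\end{lemma}

\begin{proof}
In the notation of Lemma~\ref{lem:holder}, draw $(i,j)$ with probability $p_i|\langle u_i|v_j\rangle|^2$ and put $X=\ln(p_i/q_j)$. Then $\E X=D(\rho\|\sigma)\ln2$ and $\E e^{tX}=\tr\rho^{1+t}\sigma^{-t}$. We have $\E e^{-X}\le1\le\kappa$. Also $\E e^X=\tr\rho^2\sigma^{-1}\le\kappa$, because $\|\rho^{1/2}\sigma^{-1}\rho^{1/2}\|=\|\sigma^{-1/2}\rho\sigma^{-1/2}\|\le\kappa$. The power series gives $e^{tx}\le1+tx+t^2e^{|x|}$, so $\ln\E e^{tX}\le t\,\E X+2\kappa t^2$. Divide by $t\ln2$.
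\end{proof}

On separable spaces the relative entropy is still monotone under channels, and it is jointly lower semicontinuous in trace norm~\cite{OP}. The Holevo information is defined by its expression in relative entropies, and it is at most $\log|\cX|$.

\begin{corollary}
Theorem~\ref{thm:main} holds for finite $\cX$ and separable output spaces. Theorem~\ref{thm:cap} holds for separable output spaces and, in the case of a quantum channel, a separable input space.
\end{corollary}

\begin{proof}
On either output space, let $\Pi_j$ project onto the first $j$ vectors of an orthonormal basis $(e_i)$, and define the channel
\[
 \Lambda_j(\rho)\coloneqq\Pi_j\rho\Pi_j+\tr[(\id-\Pi_j)\rho]\,|e_1\rangle\langle e_1| .
\]
Then $\Lambda_j(\rho)\to\rho$ in trace norm. Put $W_j=\Lambda_j\circ W$ and $V_j=\Lambda_j\circ V$. Fact~\ref{fact:hsw} remains true for $W$: by lower semicontinuity, a rate below $\chi(P;W)$ is below some $\chi(P;W_j)$, and the receiver can apply $\Lambda_j$ to each output.

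Run the proof of Theorem~\ref{thm:main} with
\[
 t\coloneqq\min\Bigl\{1,\frac{\delta}{4|\cX|}\Bigr\},\qquad
 g(x)\coloneqq D(V(x)\|PV)+\frac{3t}{P(x)} .
\]
Then~\eqref{eq:mean} holds, and the resulting codes do not depend on the truncation of $V$. Since $V_j(x)\le PV_j/P(x)$, Lemma~\ref{lem:uniform} and monotonicity give $D_{1+t}(V_j(x)\|PV_j)\le g(x)$ for all $j$. So~\eqref{eq:adm} holds for every $V_j$, and with it the leakage bounds~\eqref{eq:leak} and~\eqref{eq:leak2}. For a fixed code and a fixed message distribution, let $j\to\infty$. Lower semicontinuity gives the same bounds for $V$. The proof of Theorem~\ref{thm:cap} now applies without change.
\end{proof}

\end{document}
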